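# Moment Restrictions for Invertible Models with Several Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonseparable model that is monotonic in a scalar unobservable can be estimated without being inverted, because its structural function solves a moment equation at each value of the unobservable. This paper asks whether any normalization of a model with $d\ge 2$ outcomes has the same property. We consider finite, nonredundant systems of moment equations whose population versions are smooth and have a unique, nonsingular solution at every positive Schwartz density. We show that: (i) no such systems built from integrable moment functions reproduce every one of these densities, whatever the latent variable and the number of nuisance parameters, and (ii) if moment functions may be measures, every location equivariant solution without nuisance parameters is, at almost every latent value, a triangular (Knothe–Rosenblatt) quantile in some orthonormal basis. In invertible models with two outcomes the basis is constant. For invertible models that are smooth in the latent variable, (i) persists when validity is only required near one density.

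KEYWORDS: Nonseparable models, multivariate quantiles, moment restrictions, triangular systems.

## 1 Introduction

Models with several outcomes and several unobservables are commonly studied by solving for the unobservables and imposing their independence from the regressors (Brown and Wegkamp, 2002; Matzkin, 2008). With one outcome this inversion can be avoided. Santos (2011) considers the specification

$$Y_i=m(X_i,h_0(X_i,U_i),\theta_0), \tag{1}$$

where $U_i$ is uniform on $[0,1]$ and independent of $X_i$, and the right side is strictly increasing in $U_i$. He attaches an artificial draw $T_i$ to each observation and estimates $(\theta_0,h_0)$ from

$$E[1\{Y_i\le m(X_i,h_0(X_i,T_i),\theta_0)\}-T_i\mid X_i,T_i]=0. \tag{2}$$

Each residual requires one forward evaluation of the model, and this convenience is his stated reason for taking $U_i$ to be scalar. We ask whether the scalar specification is necessary.

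Restriction (2) combines two properties of the quantile function. Evaluated at a random level, it reproduces the distribution of the outcome. At each fixed level, it solves a moment equation that is valid whatever that distribution is. When $Y_i\in\mathbf R^d$ there are many normalizations with the first property, and one may hope that some of them also satisfy

$$E[\rho(Y_i,z(X_i,T_i),T_i)\mid X_i,T_i]=0,\qquad m(x,h_0(x,\tau),\theta_0)=\gamma(z(x,\tau),\tau), \tag{3}$$

for known functions $\rho$ and $\gamma$. The vector $z$ may have any finite dimension. Besides the structural function, it could contain its Jacobian, its values at other points, or other nuisance parameters.

We obtain three results under smoothness, identification and rank conditions of the kind used in method of moments estimation. First, for $d\ge2$ no normalization satisfies (3) across all smooth, positive and rapidly decreasing densities. If $\rho$ is allowed to be a measure in its first argument, then it must put mass on a curve. Second, for smooth invertible models the same is true when (3) is only required near a single density, and this local statement fails without invertibility. Third, we classify the measure valued solutions that are location equivariant and have no nuisance parameters. Each takes a scalar quantile of one linear combination of the outcomes, then a scalar quantile of a second given the first, and so on. Within this class, a recursive structure is therefore a consequence of the existence of moment restrictions.

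The proofs start from the observation that a structural function must stay out of regions where the outcome has no mass. A nonsingular solution of a moment equation is stable, so it cannot leave such a region under a small change in the density. The Jacobian of the equations must consequently be singular whenever the density vanishes near the solution. Since this Jacobian is linear in the density, we obtain a linear space of singular matrices, and from it a direction along which the equations integrate the density, as a distribution function does.

The literature on multivariate quantiles has developed the two properties separately. Geometric quantiles solve moment equations (Chaudhuri, 1996; Koltchinskii, 1997), while optimal transport quantiles (Carlier et al., 2016; Chernozhukov et al., 2017) and triangular quantiles (Rosenblatt, 1952; Knothe, 1957; Wei, 2008) reproduce the distribution. De Lara and Ganassali (2025) compare such transports as structural models. Two papers are closest to ours. Hallin and Konen (2024) explain that geometric and transport quantiles differ because one is governed by a linear equation and the other by a Monge–Ampère equation. González-Sanz et al. (2026) show that the influence function of optimal transport quantiles has infinite variance. Both concern particular constructions, whereas our nonexistence result covers every normalization and requires only first moments.

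Our use of nuisance parameters and a link follows work on elicitation (Gneiting, 2011; Fissler and Ziegel, 2016; Frongillo and Kash, 2021). In particular, Dearborn and Frongillo (2020) rule out finite identifying systems for the mode by perturbing a density while holding finitely many moments fixed, a device we also use. The usual obstruction in that literature, nonconvexity of level sets, does not apply here, since triangular quantiles have convex level sets. Šindelář (1994) gives a related scalar characterization of quantiles among M-estimators. Random quantile levels are also used in machine learning by Dabney et al. (2018), and are extended to vectors in triangular form by Ostrovski et al. (2018).

Section 2 sets out the framework. Section 3 gives the nonexistence results, Section 4 the classification, and Section 5 concludes. The Appendix contains the proofs.

## 2 The Framework

Since (3) conditions on $X_i$, we fix its value and drop it from the notation. Let $\mathcal S$ be the space of real Schwartz functions on $\mathbf R^d$, $\mathcal D$ its compactly supported members, $\mathcal S_+$ its strictly positive members, and $\mathcal P$ the densities in $\mathcal S_+$. Restrictions that are valid on a larger class are in particular valid on $\mathcal P$.

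A *kernel* is a vector $\rho$ of real Radon measures such that every $\nu\in\mathcal S$ is integrable with respect to the total variation $|\rho|$. A *moment system* consists of an open set $\mathcal Z\subset\mathbf R^k$, a link $\gamma:\mathcal Z\to\mathbf R^d$, and an $\mathbf R^k$-valued kernel $\rho_z$ for each $z\in\mathcal Z$. Its moments and their Jacobian are

$$G_\nu(z)\equiv\int\nu(y)\rho_z(dy),\qquad A_\nu(z)\equiv\frac{\partial G_\nu(z)}{\partial z'}. \tag{4}$$

The system is *ordinary* if $\rho_z(dy)=\rho(y,z)dy$ for a function $\rho$, in which case $G_p(z)=E_p[\rho(Y,z)]$.

**Assumption 2.1.** *(i) $\gamma$ is $C^1$, and $G_\nu$ is $C^2$ for every $\nu\in\mathcal S$; (ii) For every $p\in\mathcal P$, $G_p$ has a unique zero $z_p$, and $A_p(z_p)$ is nonsingular; (iii) For some $p_0\in\mathcal P$, the components of $\rho_{z_{p_0}}$ are linearly independent.*

Assumption 2.1(i) concerns population moments, so it allows indicators and integrable singularities. Assumption 2.1(ii) consists of the usual identification and rank conditions. Assumption 2.1(iii) says that no equation is redundant, which for square integrable moment functions means a nonsingular variance matrix. We call $q(p)\equiv\gamma(z_p)$ the *functional* of the system. All functionals are extended to $\mathcal S_+$ by setting $q(cp)=q(p)$ for $c>0$.

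A normalization specifies the value $q_\tau(p)\in\mathbf R^d$ of the structural function at the latent value $\tau$ when the outcome has density $p$. Let $T$ have the distribution of the latent variable.

**Assumption 2.2.** *For every $p\in\mathcal P$, $q_T(p)$ is a random vector with density $p$.*

Here $T$ may take values in any measurable space, and neither continuity nor invertibility in $\tau$ is imposed. Restriction (3) asks that each $q_\tau$ be the functional of an ordinary moment system.

### 2.1 Examples

**Example 2.1.** Let $d=k=1$, $\gamma(z)=z$ and $\rho(y,z)=1\{y\le z\}-\tau$. Then $A_p(z)=p(z)$, and both assumptions hold with $T$ uniform on $(0,1)$. This is restriction (2). ■

**Example 2.2.** Let $k=d\ge2$, $\gamma(z)=z$ and $\rho(y,z)=(z-y)/\|z-y\|-\tau$ with $\|\tau\|<1$. This ordinary system defines the geometric quantile and satisfies Assumption 2.1. By Corollary 3.1 below, no distribution for $T$ makes it satisfy Assumption 2.2. ■

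**Example 2.3.** Let $E=(v_1,\dots,v_d)$ be an orthonormal basis and $t\in(0,1)^d$. Write $\ell_j$ for Lebesgue measure on $V_j\equiv\operatorname{span}(v_1,\dots,v_j)$, with $\ell_0$ the unit mass at zero, and define

$$\kappa_j(dx)\equiv(1\{v_j'x\le0\}-t_j)\ell_j(dx),\qquad G_{\nu,j}(z)=\int\nu(z+x)\kappa_j(dx). \tag{5}$$

Equation $j$ states that $v_j'z$ is the $t_j$ quantile of $v_j'Y$ given that $v_i'Y=v_i'z$ for all $i>j$. In the basis $E$ the Jacobian is triangular with positive diagonal, and Assumption 2.1 holds. We call the solution $Q_p^E(t)$ a *triangular quantile*. The map $Q_p^E$ is a bijection from $(0,1)^d$ to $\mathbf R^d$ that carries the uniform distribution to $p$. For $d\ge2$ the system is not ordinary, since $\kappa_1$ is concentrated on a line. ■

## 3 Nonexistence

We first extract from Assumption 2.2 a property that can be studied one latent value at a time. A functional $q$ *respects supports* if, for every nonzero $\nu\ge0$ in $\mathcal D$ and every $\epsilon>0$, there are $p_n\in\mathcal S_+$ such that

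$$p_n\to\nu\ \text{ in }\mathcal S\qquad\text{and}\qquad\operatorname{dist}(q(p_n),\operatorname{supp}\nu)\le\epsilon\ \text{ for all }n. \tag{6}$$

Only one approximating sequence is required. A scalar median, for instance, can lie in a gap of the support, but an arbitrarily small perturbation moves it out.

**Lemma 3.1.** *Under Assumption 2.2, $q_\tau$ respects supports for almost every $\tau$.*

By a *curve* we mean the image of a $C^1$ map from a compact interval into $\mathbf R^d$, possibly a single point. A system *charges a curve* if $|\rho_z|(\Gamma)>0$ for some $z\in\mathcal Z$ and some curve $\Gamma$.

**Theorem 3.1.** *If a moment system satisfies Assumption 2.1 and its functional respects supports, then the system charges a curve.*

Curves have Lebesgue measure zero when $d\ge2$. The following corollary is therefore immediate from Lemma 3.1 and Theorem 3.1.

**Corollary 3.1.** *Let $d\ge2$ and let Assumption 2.2 hold. For almost every $\tau$, there is no ordinary moment system satisfying Assumption 2.1, of any dimension $k$, whose functional is $q_\tau$.*

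**Remark 3.1.** Corollary 3.1 applies to optimal transport quantiles for any cost and reference distribution for which the transport maps exist. It applies equally to generators with high dimensional noise. Example 2.3 shows that the conclusion of Theorem 3.1 is attained, as that system charges a line and has no atoms. ■

**Remark 3.2.** Some regularity is needed. There is a Borel bijection $\gamma:(0,1)\to\mathbf R^d$ that carries the uniform distribution to $N(0,I)$ (Kechris, 1995, Theorem 17.41). The moment function $1\{\gamma^{-1}(y)\le z\}-\tau$ then has a unique population zero, and the resulting functionals satisfy Assumption 2.2. For $d\ge2$, however, the link cannot be $C^1$. ■

### 3.1 Local Restrictions

A researcher may be content with restrictions that are valid near the true density. For invertible models this weaker requirement does not help. In the next assumption there is a moment system for each $\tau$, with functional $q_\tau$.

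**Assumption 3.1.** *(i) $T$ has a continuous positive density $f$ on an open set $\mathcal T\subset\mathbf R^d$, and on $\mathcal Z\times\mathcal T$ the link $\gamma(z,\tau)$ is $C^1$ and $G_\nu(z,\tau)$ is $C^2$ for every $\nu\in\mathcal S$; (ii) $\mathcal P_0\subset\mathcal P$ is convex and contains $p_0$, and for every $\nu\in\mathcal D$, $p_0+s\nu$ is proportional to a member of $\mathcal P_0$ when $|s|$ is small; (iii) For all $p\in\mathcal P_0$ and $\tau\in\mathcal T$, $G_p(\cdot,\tau)$ has a unique zero, at which its Jacobian is nonsingular; (iv) For all $p\in\mathcal P_0$, $q_T(p)$ has density $p$; (v) For all $p\in\mathcal P_0$, $\tau\mapsto q_\tau(p)$ is injective.*

**Theorem 3.2.** *Let Assumption 3.1 hold. At every $\tau$ for which Assumption 2.1(iii) holds with the density $p_0$, the moment system charges a curve. In particular, it is not ordinary if $d\ge2$.*

Invertibility is essential to this local result.

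**Proposition 3.1.** *For every $d$ there are ordinary moment systems with $k=1$, each with a bounded moment function, that satisfy Assumptions 3.1(i)-(iv) and 2.1(iii).*

## 4 Triangular Structure

We now ask which solutions appear once measures are allowed as moment functions. We consider systems whose only unknown is the structural function and whose solution shifts with the outcome.

**Assumption 4.1.** *(i) $\mathcal Z=\mathbf R^d$ and $\gamma(z)=z$; (ii) $q(p(\cdot-a))=q(p)+a$ for all $p\in\mathcal P$ and $a\in\mathbf R^d$.*

Examples 2.1–2.3 all satisfy this assumption, as does the mean. It involves no ordering of the outcomes, no monotonicity and no convex loss.

**Theorem 4.1.** *Let a moment system satisfy Assumptions 2.1 and 4.1, and let its functional $q$ respect supports. Then there are an orthonormal basis $E$ and $t\in(0,1)^d$ such that $q(p)=Q_p^E(t)$ for all $p\in\mathcal P$. Moreover, the components of $\rho_0$ span the same space as the measures $\kappa_1,\dots,\kappa_d$ in (5).*

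Thus the equations themselves are determined, up to a linear recombination. For normalizations of a structural model we obtain the following.

**Corollary 4.1.** *Let Assumption 2.2 hold, and let each $q_\tau$ be the functional of a system satisfying Assumptions 2.1 and 4.1. (i) For almost every $\tau$ there are $E(\tau)$ and $t(\tau)$ such that $q_\tau(p)=Q_p^{E(\tau)}(t(\tau))$ for all $p\in\mathcal P$. (ii) If $d=2$ and $\tau\mapsto q_\tau(p)$ is injective for every $p\in\mathcal P$, then $E(\tau)$ can be taken constant, and $t(T)$ is then uniform on $(0,1)^2$.*

Under part (ii), after rotating the outcomes and relabelling the unobservables, one outcome is monotonic in a single unobservable, and the other is monotonic in a second given the first. This is the recursive structure used, for example, by Chesher (2003). Restriction (2) applies to it one equation at a time, with the earlier outcome added to the conditioning variables.

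**Remark 4.1.** Part (ii) does not extend to $d=3$. Let $T=t$ be uniform on $(0,1)^3$, fix $v_3$, and rotate $(v_1,v_2)$ by an angle that depends on $t_3$. The resulting normalization is invertible and satisfies the assumptions of part (i). ■

## 5 Conclusion

Under the stated regularity conditions, the device in (2) has no counterpart with ordinary moment functions for two or more outcomes. Its location equivariant, measure valued counterparts without nuisance parameters are triangular.

These conclusions concern restrictions that identify the structural function separately at each latent value and leave the outcome density unrestricted, at least locally. They do not apply to parametric error distributions, or to estimators that invert the model or integrate over the latent variable. We have not classified the measure valued systems that lack equivariance or contain nuisance parameters.

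## APPENDIX

The proofs use this notation.

| Symbol | Meaning |
|---|---|
| $\eta(\nu)$, $\eta_V$ | The integral $\int\nu\,d\eta$, and the restriction of the kernel $\eta$ to $V$. |
| $\mathcal D(O)$ | The members of $\mathcal D$ with support in the open set $O$. |
| $\nu^z$, $\partial_v\nu$ | The translate $\nu(z+\cdot)$, and the derivative in direction $v$. |
| $\varphi$ | The $N(0,I)$ density on $\mathbf R^d$. |

Three elementary facts recur.

**(F1)** A linear functional that vanishes on the common null space of finitely many others is a linear combination of them. If the components of $\eta$ are linearly independent on $\mathcal D(O)$, there are *dual functions* $\psi_i\in\mathcal D(O)$ with $\eta_l(\psi_i)=1\{i=l\}$.

**(F2)** $\mathcal D$ is dense in $\mathcal S$. Hence a continuous linear map into a Euclidean space has the same range on both.

**(F3)** If $F_n\to F$ in $C^1$ near a zero $z$ of $F$ with nonsingular Jacobian, then $F_n$ has zeros $z_n\to z$.

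PROOF OF LEMMA 3.1: Let $F$ be a finite union of closed balls with rational centers and radii. Let $\mathcal C_F$ be a countable subset of $\{\nu\in\mathcal D:\nu\ge0,\ \nu\ne0,\ \operatorname{supp}\nu\subset F\}$ that is dense in it for the topology of $\mathcal S$. For $\nu\in\mathcal C_F$, Assumption 2.2 gives

$$P(q_T(\nu+\varphi/n)\notin F)\le\Big(n\int\nu\Big)^{-1}\to0.$$

Hence, almost surely, $q_T(\nu+\varphi/n)\in F$ for infinitely many $n$. Fix $\tau$ at which this holds for all of the countably many pairs $(F,\nu)$.

Given $\nu$ and $\epsilon$ as in (6), choose $F$ containing $\operatorname{supp}\nu$ and contained in its $\epsilon$-neighborhood. Take $\nu_i\in\mathcal C_F$ with $\nu_i\to\nu$, and $n_i\ge i$ with $q_\tau(\nu_i+\varphi/n_i)\in F$. The sequence $\nu_i+\varphi/n_i$ satisfies (6). ■

**Lemma A.1.** *Every kernel is continuous as a linear map on $\mathcal S$. Under Assumption 2.1(i), $\nu\mapsto G_\nu$ is continuous from $\mathcal S$ to $C^1(\mathcal Z)$, with the topology of $C^1$ convergence on compact sets.*

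PROOF: A kernel is the pointwise limit on $\mathcal S$ of its restrictions to balls, so it is continuous by the Banach–Steinhaus theorem. It follows that $\nu\mapsto G_\nu$ has a closed graph, and both spaces are Fréchet spaces. ■

The next lemma is in the tradition of results on linear spaces of singular matrices (Flanders, 1962).

**Lemma A.2.** *Let $\mathcal M\subset\mathcal N$ be linear spaces of $k\times k$ matrices. Suppose every member of $\mathcal M$ is singular and some member of $\mathcal N$ is not. Then there are $\xi,v\in\mathbf R^k$ such that $\xi'Mv=0$ for all $M\in\mathcal M$, and $\xi'Xv\ne0$ for some $X\in\mathcal N$.*

PROOF: Write $\det(M+sX)=\sum_i s^if_i(M,X)$. Let $r$ be the least index for which $f_r$ is not identically zero on $\mathcal M\times\mathcal N$. It exists because $f_k(M,X)=\det X$. For $\tilde M\in\mathcal M$,

$$\det(M+s(X+\tilde M))=\sum_{i\ge r}s^if_i(M+s\tilde M,X),$$

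and comparing coefficients of $s^r$ gives $f_r(M,X+\tilde M)=f_r(M,X)$.

Choose $(M,X)$ with $f_r(M,X)\ne0$, and $v\ne0$ with $Mv=0$. If $Xv=\tilde Mv$ for some $\tilde M\in\mathcal M$, then $M+s(X-\tilde M)$ is singular for all $s$. This would give $f_r(M,X)=f_r(M,X-\tilde M)=0$. Thus $Xv$ lies outside the subspace $\mathcal Mv$, and some $\xi$ is orthogonal to $\mathcal Mv$ but not to $Xv$. ■

**Lemma A.3.** *Let $\eta$ be a kernel with $k$ linearly independent components, $\nu\mapsto A_\nu$ a continuous linear map from $\mathcal S$ to $k\times k$ matrices, and $L$ a closed set with $|\eta|(L)=0$. Suppose (a) some $p\in\mathcal S_+$ has $\eta(p)=0$ and $A_p$ nonsingular, and (b) $A_\nu$ is singular for every $\nu\ge0$ in $\mathcal D(L^c)$ with $\eta(\nu)=0$. Then there are $\xi,v,a\in\mathbf R^k$ such that*

$$\lambda(\nu)\equiv\xi'A_\nu v-a'\eta(\nu)$$

*vanishes on $\mathcal D(L^c)$ but does not vanish identically on $N\equiv\{\nu\in\mathcal D:\eta(\nu)=0\}$.*

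PROOF: Let $M\equiv N\cap\mathcal D(L^c)$ and fix $\nu\in M$. Since $|\eta|(L)=0$, there are dual functions $\psi_i\in\mathcal D(L^c)$. Take $\zeta_n\in\mathcal D(L^c)$ with values in $[0,1]$ and eventually equal to one on each compact subset of $L^c$. Then $\eta(\zeta_np)\to\eta(p)=0$. For large $n$, the function

$$\nu_0\equiv\zeta_np-\sum_i\eta_i(\zeta_np)\psi_i$$

therefore belongs to $M$, is nonnegative, and is strictly positive on $\operatorname{supp}\nu$. By (b), $\det(A_{\nu_0}+sA_\nu)=0$ for small $|s|$. The coefficient of $s^k$ gives $\det A_\nu=0$.

By (a) and (F2), applied to $(\eta,A)$, some member of $N$ has a nonsingular matrix. Lemma A.2 yields $\xi,v$ such that $\xi'A_\nu v$ vanishes on $M$ but not on $N$. Applying (F1) on $\mathcal D(L^c)$ supplies $a$. ■

**Lemma A.4.** *Let Assumption 2.1(i) hold. Suppose that for every $z$ in a nonempty open set $\mathcal Z_0\subset\mathcal Z$, the components of $\rho_z$ are linearly independent and conditions (a) and (b) of Lemma A.3 hold with $\eta=\rho_z$, $A_\nu=A_\nu(z)$ and $L=\{\gamma(z)\}$. Then the system charges a curve.*

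PROOF: Suppose it does not, so that in particular no $\rho_z$ has an atom. We may take $\mathcal Z_0$ to have compact closure in $\mathcal Z$. By Lemma A.1, the distributions $\nu\mapsto(G_\nu(z),A_\nu(z))$ then have order at most some $r$ for all $z\in\mathcal Z_0$.

Let $J\nu(y)$ list the derivatives of $\nu$ at $y$ of orders $0,\dots,r$. A distribution of order at most $r$ supported at $y$ is a linear function of $J\nu(y)$ (Hörmander, 1990, Theorem 2.3.4). By Lemma A.3, for each $z\in\mathcal Z_0$ there are thus $(\xi,v,a,b)$ with $b\ne0$ and

$$\xi'A_\nu(z)v=a'G_\nu(z)+b'J\nu(\gamma(z))\qquad\text{for all }\nu\in\mathcal D. \tag{7}$$

*Step 1: a smooth choice of coefficients.* Let $\Lambda_z\nu\equiv(G_\nu(z),A_\nu(z),J\nu(\gamma(z)))$, which is $C^1$ in $z$. Choose a point of $\mathcal Z_0$ where the rank of $\Lambda_z$ on $\mathcal D$ is largest, and $\nu_1,\dots,\nu_R$ whose images form a basis of the range there. Their images remain a basis nearby. After shrinking $\mathcal Z_0$, relation (7) therefore holds for all $\nu$ if it holds for $\nu_1,\dots,\nu_R$. Together with $b\neq0$, this is a semialgebraic condition on $(\xi,v,a,b)$ and the array $(\Lambda_z\nu_i)_{i\le R}$.

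By semialgebraic choice and $C^1$ cell decomposition (van den Dries, 1998, Chapters 6 and 7), the projection of a semialgebraic set is a finite union of locally closed cells, over each of which the set has a selection that extends to a $C^1$ map on a neighborhood. The preimages of these cells under $z\mapsto(\Lambda_z\nu_i)_{i\le R}$ are finitely many locally closed sets covering $\mathcal Z_0$, so one of them has interior. Shrinking $\mathcal Z_0$ again, we may take $(\xi,v,a,b)$ to be $C^1$ functions of $z$.

*Step 2: a uniform bound.* Let $B$ be an open ball containing $\gamma(\mathcal Z_0)$. The total variation on $B$ of each component of $\rho_z$ is finite, and it is a supremum of continuous functions of $z$. By Baire's theorem, we may shrink $\mathcal Z_0$ so that $|\rho_z|(B)$ is bounded on it.

*Step 3: integration.* Let $z_s$, $0\le s\le s_0$, solve $\dot z_s=v(z_s)$ in $\mathcal Z_0$, and let $\Gamma$ be the curve traced by $\gamma(z_s)$. Write $\xi_s=\xi(z_s)$, and similarly $a_s$ and $b_s$. Integrating (7) by parts gives

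$$\int_0^s b_u'J\nu(\gamma(z_u))du=\xi_s'G_\nu(z_s)-\xi_0'G_\nu(z_0)-\int_0^s(\dot\xi_u+a_u)'G_\nu(z_u)du. \tag{8}$$

Take $\zeta_n\in\mathcal D(B)$ with values in $[0,1]$, equal to one near $\Gamma$, and converging pointwise to $1_\Gamma$. Replacing $\nu$ by $\zeta_n\nu$ leaves the left side of (8) unchanged. The right side tends to zero by Step 2 and dominated convergence, because no $\rho_z$ charges $\Gamma$. The left side is therefore zero for all $s$ and $\nu$. Differentiating at $s=0$ gives $b_0=0$, a contradiction. ■

PROOF OF THEOREM 3.1: We check the conditions of Lemma A.4. Let $z_0=z_{p_0}$, and let $\psi_i\in\mathcal D$ be dual to $\rho_{z_0}$. The matrix with columns $G_{\psi_i}(z)$ is invertible near $z_0$. Hence the components of $\rho_z$ are independent there, and there are coefficients $c_i(z)$, tending to zero as $z\to z_0$, such that

$$p_z\equiv p_0-\sum_ic_i(z)\psi_i\qquad\text{satisfies}\qquad G_{p_z}(z)=0. \tag{9}$$

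For $z$ near $z_0$ we have $p_z\in\mathcal S_+$, so Assumption 2.1(ii) gives condition (a).

For (b), let $\nu\ge0$ in $\mathcal D$ vanish near $\gamma(z)$, with $G_\nu(z)=0$ and $A_\nu(z)$ nonsingular. For any $p_n\in\mathcal S_+$ converging to $\nu$, Lemma A.1 and (F3) give zeros of $G_{p_n}$ converging to $z$. Since zeros are unique, $q(p_n)\to\gamma(z)\notin\operatorname{supp}\nu$. This contradicts (6) for small $\epsilon$. ■

PROOF OF THEOREM 3.2: Fix $\tau$, let $\mathcal C$ be the convex cone of positive multiples of members of $\mathcal P_0$, and define $p_z$ by (9). By Assumption 3.1(ii), $p_0-2\sum_ic_i(z)\psi_i\in\mathcal C$ for $z$ near $z_0$. Averaging with $p_0+2s\nu$ shows that $p_z+s\nu\in\mathcal C$ for every $\nu\in\mathcal D$ and small $|s|$. In particular $p_z\in\mathcal C$, which gives condition (a).

For $p\in\mathcal C$, the map $\tau\mapsto q_\tau(p)$ is injective and, by the implicit function theorem, $C^1$. If $G_p(z,\tau)=0$, its Jacobian determinant at $\tau$ is $\det B_p/\det A_p$, where all matrices are evaluated at $(z,\tau)$ and

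$$B_\nu\equiv\begin{pmatrix}A_\nu&\partial G_\nu/\partial\tau'\\ \partial\gamma/\partial z'&\partial\gamma/\partial\tau'\end{pmatrix}.$$

The change of variables formula holds at every $\tau$ by continuity. With $y=\gamma(z,\tau)$, it gives

$$p(y)^2(\det B_p)^2=f(\tau)^2\Big(\int p\Big)^2(\det A_p)^2. \tag{10}$$

Let $\nu\in\mathcal D$ satisfy $G_\nu(z,\tau)=0$, and put $p=p_z+s\nu$. Both sides of (10) are polynomials in $s$, and their coefficients of $s^{2k+2}$ show that (10) holds with $\nu$ in place of $p$. If $\nu\ge0$ is nonzero and $\nu(y)=0$, it follows that $\det A_\nu=0$. This is condition (b), so Lemma A.4 applies. ■

PROOF OF PROPOSITION 3.1: List the nonconstant members $\sqrt2\cos(2\pi n'u)$ and $\sqrt2\sin(2\pi n'u)$ of the trigonometric basis on $(0,1)^d$ in order of increasing $\|n\|$. Let $\psi_j(y)$ be the $j$th of them evaluated at $u=(\Phi(y_1),\dots,\Phi(y_d))$, where $\Phi$ is the standard normal distribution function. Put $w_j=1/(j(j+1))$, $p_0=\varphi$ and

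$$\mathcal P_0\equiv\{p\in\mathcal P:\sqrt2\,|E_p[\psi_j(Y)]|<w_j\text{ for all }j\ge1\}.$$

For $\nu\in\mathcal D$, the integrals $\int\nu\psi_j$ are Fourier coefficients of a smooth periodic function. They are thus $O(j^{-2})$, and Assumption 3.1(ii) holds.

Let $\mathcal T$ be a disjoint union of translates of $(0,1)^d$, with density $w_j$ on the $j$th, and write $\tau=(j,u)$. Fix a basis $E$. On $\mathcal Z=(-1,1)$ define

$$\rho(y,z,\tau)=\sqrt2\,\psi_j(y)/w_j-z,\qquad p_{j,z}=\varphi\,(1+z\psi_j/\sqrt2),\qquad\gamma(z,\tau)=Q^E_{p_{j,z}}(u).$$

The link is smooth by the implicit function theorem, and Assumptions 3.1(i), 3.1(iii) and 2.1(iii) follow. For $p\in\mathcal P_0$, the density of $q_T(p)$ is $\varphi\,(1+\sum_jE_p[\psi_j(Y)]\psi_j)$. The series converges uniformly, so this density equals $p$ by uniqueness of Fourier coefficients. ■

PROOF OF THEOREM 4.1: Write $\rho=\rho_0$. By equivariance, $q(p)=z$ if and only if $\rho(p^z)=0$. If $q(p)=0$, then Lemma A.1 gives

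$$0=G_{p^z}(-z)=\rho(p^z)-A_p(0)z+o(\|z\|).$$

Hence, for every $p\in\mathcal S_+$, the map $z\mapsto\rho(p^z)$ has the unique zero $q(p)$, with a nonsingular Jacobian there. We work with this system from now on. Nonsingularity implies that the span $\mathcal K$ of the components of $\rho$ has dimension $d$.

We show by induction on $j$ that there are orthonormal $v_1,\dots,v_j$ and $t_1,\dots,t_j\in(0,1)$ such that

$$\mathcal K=\mathcal K_j\oplus\operatorname{span}(\kappa_1,\dots,\kappa_j), \tag{11}$$

where $\mathcal K_j$ has dimension $d-j$ and is closed under translation by elements of $V_j$. The case $j=0$ is trivial, and the case $j=d$ is the theorem.

Assume (11) for some $j<d$. Let $\eta$ list a basis of $\mathcal K_j$, and define

$$H_\nu(z)\equiv\eta(\nu^z),\qquad N\equiv\{\nu\in\mathcal D:\eta(\nu)=0\},\qquad N_+\equiv\{p\in\mathcal S_+:\eta(p)=0\}.$$

For the rest of this proof, $A_\nu$ denotes the linear map $v\mapsto\eta(\partial_v\nu)$ from $V_j^\perp$ to $\mathbf R^{d-j}$.

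For $u\in V_j$, $H_\nu(\cdot+u)$ equals an invertible matrix times $H_\nu$. The zeros of $H_p$ thus form a union of cosets of $V_j$. For $p\in\mathcal S_+$, each coset contains exactly one solution of the equations given by $\kappa_1,\dots,\kappa_j$. Therefore

$$\{z:H_p(z)=0\}=q(p)+V_j. \tag{12}$$

At $q(p)$, and hence along this coset, the Jacobian of $H_p$ has full row rank and annihilates $V_j$. It follows that $A_p$ is nonsingular for every $p\in N_+$. The set $N_+$ is nonempty and convex, so $\det A_p$ has constant sign on it.

Given a subspace $V$, let $\chi_\epsilon(x)\equiv\chi(\Pi x/\epsilon)$. Here $\Pi$ projects onto $V^\perp$, and $\chi$ is smooth, compactly supported, $[0,1]$-valued and equal to one near zero. Thus $\chi_\epsilon\to1_V$ pointwise as $\epsilon\downarrow0$, and $\partial_v\chi_\epsilon=0$ for $v\in V$.

*Step 1: mass on a subspace.* We claim that for every subspace $V\supset V_j$,

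$$A_p^{-1}\eta_V(\nu)\in V\qquad\text{for all }p\in N_+\text{ and }\nu\in\mathcal D. \tag{13}$$

Take $u\in V^\perp$ and set $\nu_\epsilon(x)=(u'x)\chi_\epsilon(x)\nu(x)$. Then $\nu_\epsilon\to0$ uniformly, while its gradient is bounded and converges pointwise to $u\nu1_V$. Hence $\eta(\nu_\epsilon)\to0$ and $A_{\nu_\epsilon}\to\eta_V(\nu)u'$.

With $\psi_i$ dual to $\eta$, the function $p+\nu_\epsilon-\sum_i\eta_i(\nu_\epsilon)\psi_i$ lies in $N_+$ for small $\epsilon$. Constancy of the sign gives

$$0\le\frac{\det(A_p+\eta_V(\nu)u')}{\det A_p}=1+u'A_p^{-1}\eta_V(\nu).$$

As this holds for all $u\in V^\perp$, (13) follows. Taking $V=V_j$, and recalling that $A_p^{-1}$ maps into $V_j^\perp$, we also obtain $|\eta|(V_j)=0$.

*Step 2: the next direction.* Let $\nu\ge0$ belong to $N\cap\mathcal D(V_j^c)$, and suppose $A_\nu$ is nonsingular. For any $p_n\in\mathcal S_+$ converging to $\nu$, (F3) gives zeros $z_n\to0$ of $H_{p_n}$ in $V_j^\perp$. By (12), the distance from $q(p_n)$ to $V_j$ tends to zero. This contradicts (6), since $\operatorname{supp}\nu$ is at a positive distance from $V_j$.

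Lemma A.3 therefore applies with $L=V_j$. It gives a unit vector $v\in V_j^\perp$ and a distribution

$$\lambda(\nu)=\xi'\eta(\partial_v\nu)-a'\eta(\nu) \tag{14}$$

that is supported in $V_j$ and is not identically zero on $N$. From now on, $V\equiv V_j\oplus\mathbf Rv$. Replacing $\nu$ by $\chi_\epsilon\nu$ and letting $\epsilon\downarrow0$ shows that (14) also holds with $\eta_V$ in place of $\eta$. In particular, $\eta_V\ne0$.

By (13), all values of $\eta_V$ lie on the line spanned by $A_pv$, for every $p\in N_+$. This line therefore does not depend on $p$. Change the basis of $\mathcal K_j$ so that it is the first coordinate axis, and write $\eta=(\eta_1,\bar\eta)$ and $H=(H_1,\bar H)$. Then

$$\mu\equiv(\eta_1)_V\ne0,\qquad\bar\eta_V=0,\qquad\bar\eta(\partial_v\nu)=0\ \text{ for all }\nu\in N. \tag{15}$$

The last equality passes from $N_+$ to $N$ by considering $p+s\nu$ for small $s$. When $j=d-1$, the vector $\bar\eta$ is empty and all statements about it are vacuous.

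*Step 3: invariance of the remaining equations.* Let $\mathcal K_{j+1}$ be the span of the components of $\bar\eta$. It consists of the members of $\mathcal K_j$ whose restriction to $V$ is zero, so it is closed under translation by $V_j$.

By (15) and (F1), $\bar\eta(\partial_v\nu)=\beta\eta_1(\nu)+C\bar\eta(\nu)$ for some vector $\beta$ and matrix $C$. Substituting $\chi_\epsilon\nu$ and passing to the limit gives $\beta\mu=0$, so $\beta=0$. Consequently $\bar H_\nu(z+sv)=e^{sC}\bar H_\nu(z)$, and $\mathcal K_{j+1}$ is closed under translation by all of $V$.

*Step 4: the form of $\mu$.* Since $\lambda$ is not zero on $N$, (14) and (15) imply $\xi_1\ne0$. After dividing $\lambda$ by $\xi_1$, Steps 2 and 3 give constants $c$ and $b$ such that

$$\lambda(\nu)=\eta_1(\partial_v\nu-c\nu)+b'\bar\eta(\nu)=\mu(\partial_v\nu-c\nu). \tag{16}$$

By density, this holds for all $\nu\in\mathcal S$.

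Translation by $u\in V_j$ preserves both $\mathcal K_j$ and $V$, and so multiplies $\mu$ by a scalar. This scalar is continuous and multiplicative in $u$, hence of the form $e^{w'u}$ with $w\in V_j$. A kernel cannot grow exponentially, so $w=0$.

Thus $\mu$ is the product of $\ell_j$ and a measure $g$ in the coordinate $s=v'x$. By Step 1, $g$ has no atom at zero. Since $\lambda$ is supported in $\{s=0\}$, (16) gives $g'+cg=0$ on each open half line. So $g$ has density $c_-e^{-cs}$ for $s<0$ and $c_+e^{-cs}$ for $s>0$, and (16) becomes $\lambda=(c_--c_+)\ell_j$. As $\lambda\ne0$, we may rescale $\eta_1$, $\lambda$ and $b$ so that, for some real $t$,

$$g(ds)=e^{-cs}(1\{s\le0\}-t)ds,\qquad\lambda=\ell_j. \tag{17}$$

*Step 5: location of the solution.* Let $\bar N_+\equiv\{p\in\mathcal S_+:\bar\eta(p)=0\}$. By Step 3, $\bar H_p$ vanishes on $V$ for every $p\in\bar N_+$. We claim that $q(p)\in V$ for all such $p$.

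Join a member of $N_+$ to $p$ by a segment $p_\omega$, $0\le\omega\le1$, in $\bar N_+$. Uniqueness and the implicit function theorem make $\omega\mapsto q(p_\omega)$ continuous. The set $\{\omega:q(p_\omega)\in V\}$ is therefore closed, and it contains zero by (12).

It is also open. At one of its points $\omega$, the Jacobian of $\bar H_{p_\omega}$ at $q(p_\omega)$ has full row rank and annihilates $V$, so it is nonsingular on $V^\perp$. For nearby $\tilde\omega$, the zeros of $\bar H_{p_{\tilde\omega}}$ in a fixed neighborhood of $q(p_\omega)$ then form a graph over $V$. Since $V$ consists of zeros, this graph lies in $V$, and hence so does $q(p_{\tilde\omega})$. The claim follows by connectedness.

*Step 6: removal of the remaining terms.* Let $\sigma\equiv\eta_1-\mu$ and $\bar p(s)\equiv\ell_j(p^{sv})$. For $p\in\bar N_+$, applying (16) and (17) to $p^{sv}$ gives $\frac{d}{ds}H_{1,p}(sv)=cH_{1,p}(sv)+\bar p(s)$. Therefore

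$$e^{-cs}H_{1,p}(sv)=\sigma(p)+\int e^{-cr}(1\{r\le s\}-t)\bar p(r)dr. \tag{18}$$

By Step 5 and (12), the right side of (18) is zero for some finite $s$.

Fix $p\in\bar N_+$ and $\delta>0$. Since $\bar\eta_V=0$, there are functions $\psi_i\in\mathcal D(V^c)$ dual to $\bar\eta$. Define

$$\tilde p_\epsilon\equiv(1-\chi_\epsilon)p+\delta\chi_\epsilon\varphi,\qquad p_\epsilon\equiv\tilde p_\epsilon-\sum_i\bar\eta_i(\tilde p_\epsilon)\psi_i.$$

Neither $\bar\eta$ nor $\sigma$ charges $V$, so $\bar\eta(\tilde p_\epsilon)\to0$ and $\sigma(p_\epsilon)\to\sigma(p)$. For small $\epsilon$ we thus have $p_\epsilon\in\bar N_+$, and $p_\epsilon=\delta\varphi$ on $V$. Evaluating (18) for $p_\epsilon$ at a zero and letting $\epsilon\downarrow0$ yields

$$|\sigma(p)|\le\delta(1+|t|)\int e^{-cr}\bar\varphi(r)dr.$$

Since $\delta$ is arbitrary, $\sigma$ vanishes on $\bar N_+$. It then vanishes on every $\nu\in\mathcal D$ with $\bar\eta(\nu)=0$. By (F1), $\sigma\in\mathcal K_{j+1}$, and so $\mathcal K_j=\mathcal K_{j+1}\oplus\mathbf R\mu$.

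Finally, $\sigma(p_\epsilon)=0$ and (18) imply $\int_{-\infty}^se^{-cr}\bar\varphi(r)dr=t\int e^{-cr}\bar\varphi(r)dr$ for some finite $s$. Hence $0<t<1$. The density in (17) is then nonzero on both half lines, and because $\mu$ cannot grow exponentially, $c=0$. Thus $\mu=\kappa_{j+1}$ with $v_{j+1}=v$ and $t_{j+1}=t$. This establishes (11) for $j+1$. ■

PROOF OF COROLLARY 4.1: Part (i) follows from Lemma 3.1 and Theorem 4.1.

For part (ii), suppose that (i) holds at $\tau$ and $\tilde\tau$, with levels $t$ and $\tilde t$ and distinct lines $V_1$ and $\tilde V_1$. These lines determine four open sectors and four rays. Map $p\in\mathcal S_+$ to its eight integrals over these sets, with respect to area and length respectively. The image is a convex cone. Its closure contains each coordinate vector, as is seen from a bump inside a sector or a thin bump along a ray, plus a vanishing multiple of $\varphi$. The image therefore contains every strictly positive vector.

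Choose $p$ whose sector masses are the products of $(t_2,1-t_2)$ with $(\tilde t_2,1-\tilde t_2)$, and whose ray integrals are $(t_1,1-t_1)$ and $(\tilde t_1,1-\tilde t_1)$, in the orientations given by the two bases. Both systems (5) then vanish at zero. Hence $q_\tau(p)=q_{\tilde\tau}(p)$, contradicting injectivity.

The line $V_1$ is therefore constant, which determines $E$ up to signs. Reversing $v_j$ replaces $t_j$ by $1-t_j$, so $E$ may be taken constant. Then $t(T)=(Q_\varphi^E)^{-1}(q_T(\varphi))$ almost surely, and this vector is uniform on $(0,1)^2$. ■
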